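# Identifying Latent Polynomial Dynamics from Chaos, without Noise or Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Equation-discovery autoencoders search for coordinates in which observed dynamics become a low-degree polynomial. Existing guarantees that such coordinates are the true ones rely on process noise, on changing mechanisms, or on restricting the change of coordinates in advance. We show that in discrete time a single deterministic mechanism suffices. Let the latent transition be a generic polynomial map on a possibly sparse, strongly connected network, observed through an arbitrary $C^1$ embedding. If the data cover infinitely many periodic orbits, as they do around a horseshoe, then every exact model of no larger degree is an affine conjugate of the truth on the whole latent space. On each chaotic set, the latent states are recovered up to the same affine map and a time shift. The shift is zero when the transition loses information there. These results follow from a rigidity theorem: a generic map is determined by the multipliers of any infinite set of its cycles.

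## 1 Introduction

Recovering governing equations from high-dimensional time series is a central goal of scientific machine learning. When the state is observed, sparse regression over a polynomial library is effective [1], and chaos is known to help make the equations unique [2]. Usually, however, the state is seen only through an unknown nonlinear map. The SINDy autoencoder [3] and related world models [4] therefore learn an encoder and a polynomial transition together. Every change of coordinates yields a model that fits the data equally well, so their interpretation depends on the polynomial constraint singling out the true coordinates.

Identifiability results for latent dynamics draw on other sources of information. Many use the distribution of process noise [5, 6, 7]. For deterministic systems, Ahuja et al. [8] show that the ambiguity consists of the maps through which one mechanism in the hypothesis class imitates another. They resolve it for affine mechanisms with changing offsets. Trenta et al. [9] note that the SINDy autoencoder has no recovery guarantee, and give one when the change of coordinates is already known to be component-wise and polynomial. (Section S2 discusses further work.) The basic case remains:

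> *Can one autonomous, noise-free polynomial mechanism identify its own coordinates under arbitrary differentiable mixing?*

Locally it cannot, because a generic map is linearizable near a stable equilibrium. We show that recurrence changes the answer. The Jacobian determinant around a cycle does not depend on coordinates, and it vanishes exactly when some step of the cycle is singular. Two equivalent models must therefore share these zeros, viewed as algebraic functions of the coefficients. There are enough shared zeros to force an algebraic relation between the two latent spaces.

Our contributions are as follows. (1) We give what is, to our knowledge, the first affine identifiability theorem for a single deterministic polynomial map under arbitrary $C^1$ mixing. It holds in every dimension $n\ge2$ and degree $d\ge2$. (2) We identify the latent states on chaotic sets, and the interaction graph of additive networks. (3) We prove that any infinite set of cycles determines a generic map uniquely through its multipliers. In several variables, earlier results gave only finiteness or local uniqueness, and only for fully generic coefficients [10, 11].

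## 2 Problem Formulation

### 2.1 Deterministic Latent Generative Model

Fix $n,d\ge2$. Latent states in an open set $\mathcal Z\subset\mathbb R^n$ generate observations by
$$z^{(t+1)}=f(z^{(t)}),\qquad o^{(t)}=g(z^{(t)}),\tag{1}$$
where $g$ is an unknown $C^1$ embedding. We observe the transitions that start in a set $\mathcal S\subset\mathcal Z$ with $f(\mathcal S)\subset\mathcal Z$.

Each component $f_i$ is a linear combination of a library $\mathcal L_i$ of monomials of degree at most $d$. For $j\ne i$, write $j\to i$ if $z_j^d\in\mathcal L_i$.

**Definition 1 (Generic Transition).** The libraries are *admissible* if each $\mathcal L_i$ contains $1,z_i,\dots,z_i^d$ and the graph $\to$ is strongly connected. A transition is *generic* if its libraries are admissible and its coefficients are algebraically independent over $\mathbb Q$.

For any admissible libraries, Lebesgue-almost every coefficient vector is generic. Examples include the full library, polynomial mechanisms on any strongly connected graph with self-loops, and rings of coupled quadratic maps. The learner does not know the libraries.

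### 2.2 Identifiability of Transitions and Latent States

**Definition 2 (Observational Equivalence).** An encoder $\hat e$ and a polynomial map $\hat f:\mathbb R^n\to\mathbb R^n$ are *observationally equivalent* to (1) if $h=\hat e\circ g:\mathcal Z\to\mathbb R^n$ is injective and $C^1$ with invertible derivative, and
$$h\circ f=\hat f\circ h\quad\text{on }\mathcal S.\tag{2}$$

Exact reconstruction by a $C^1$ autoencoder gives the conditions on $h$. Exact latent prediction gives (2).

**Definition 3 (Affine Identifiability).** The *transition* is identified if $\hat f=A\circ f\circ A^{-1}$ on $\mathbb R^n$ for an invertible affine map $A$. The *states* in a set $\Lambda$ are identified if, in addition, $h=A$ on $\Lambda$.

## 3 Identifiability Theory

We first identify the transition and then the states. Throughout, $f^p$ is the $p$-th iterate, and "period" means least period.

**Definition 4 (Covered Point).** A point $z\in\mathcal S$ is *covered* if the limits of $(z'-z)/\|z'-z\|$, as $z'\to z$ in $\mathcal S$, span $\mathbb R^n$. A set is covered if all its points are. In particular, interior points of $\mathcal S$ are covered.

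**Definition 5 (Chaotic Set, Lossy Transition).** Let $(\Sigma,\sigma)$ be an irreducible two-sided Markov shift on a finite or countable alphabet. Let $\pi:\Sigma\to\mathbb R^n$ be continuous with $\pi\circ\sigma=f\circ\pi$. If $\Lambda=\overline{\pi(\Sigma)}$ is infinite, it is a *chaotic set*. The transition is *lossy* on $\Lambda$ if $f|_\Lambda$ is not injective.

Horseshoes and infinite transitive locally maximal hyperbolic sets are examples.

### 3.1 Identifiability of the Transition

**Theorem 1 (Identifiability of the Transition).** Suppose $(\hat e,\hat f)$ is observationally equivalent to (1), and:

i. *(Generic Mechanism)* $f$ is generic.

ii. *(Degree Bound)* $\deg\hat f\le d$.

iii. *(Recurrence)* Infinitely many cycles of $f$ are covered.

Then there is a unique invertible real affine map $A$ with $\hat f=A\circ f\circ A^{-1}$ on $\mathbb R^n$. Moreover, $h(O)=A(O)$ for all but finitely many covered cycles $O$.

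No genericity is required of $\hat f$. In particular, no exact model has degree below $d$, so a learner that minimizes the degree need not know $d$. Theorem 1 follows from an algebraic statement.

**Theorem 2 (Rigidity from Long Cycles).** Let $f$ be generic, and let $\hat f:\mathbb C^n\to\mathbb C^n$ be any polynomial map of degree at most $d$. There is $p_0=p_0(f,\hat f)$ with the following property. Suppose $x$ and $\hat x$ have the same period $p\ge p_0$ under $f$ and $\hat f$, and $Df^p(x)$ is similar to $D\hat f^p(\hat x)$. Then $\hat f=A\circ f\circ A^{-1}$ for a unique invertible affine map $A$, and $A$ sends the cycle of $x$ to that of $\hat x$.

**Proof sketch.** Treat one coefficient of $f$ as a variable. (1) Galois conjugation turns one matched cycle into exponentially many. (2) The function $\det Df(x)$ has many zeros. Since the two cycles have equal determinants, at least a $1/p$ fraction of these zeros are shared with $\det D\hat f$ at one point of the other cycle. (3) This forces the pair of points onto a hypersurface of degree $O(p^5)$. (4) Intersecting that hypersurface with its images produces an invariant algebraic correspondence. (5) For generic $f$, such a correspondence comes from an affine conjugacy. The full proof is in Sections S1.1–S1.4.

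### 3.2 Remark on Additive Networks

Call a polynomial map *additive* if each of its monomials involves at most one variable. For such models the affine ambiguity becomes component-wise.

**Corollary 1 (Identifiability of the Graph).** In Theorem 1, suppose $f$ and $\hat f$ are additive. Then the linear part of $A$ is a scaled permutation. The two dependency graphs therefore agree up to relabeling.

### 3.3 Identifiability of Latent States

**Theorem 3 (Identifiability of the States).** Suppose $(\hat e,\hat f)$ is observationally equivalent to (1), assumptions i and ii hold, and $\Lambda$ is a covered chaotic set. Then Theorem 1 applies, and there are integers $a,b\ge0$ with
$$h\circ f^a=A\circ f^b\quad\text{on }\Lambda.$$
If $f$ is lossy on $\Lambda$, then $h=A$ on $\Lambda$.

**Discussion on Assumptions.** The hypotheses can be met for every admissible library. Take a product of real degree-$d$ polynomials, each with $d$ expanding branches inside an interval that they cover. The resulting chaotic set is lossy and persists under small perturbations. The theorems thus apply to almost every coefficient vector in an open set.

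*Recurrence* cannot be dropped: near a non-resonant attracting fixed point, Poincaré linearization gives an exact model of degree one. Some *degree bound* is needed, since conjugation by the shear $z_2\mapsto z_2+z_1^2$ gives another polynomial model. The *time shift* is a real ambiguity when no information is lost: if $f$ embeds $\mathcal Z$, then $h=f$ and $\hat f=f$ satisfy (2).

## 4 Conclusion

For generic polynomial transitions, chaos can replace noise and interventions as the source of identifiability. An exact model of minimal degree, fitted near a single horseshoe, has the true equations up to an affine map. This remains true far from the data.

---

# Supplement

## S1 Identifiability Theory

### S1.1 Notation and Cited Results

We work over $\mathbb C$. Let $V$ be the vector space of maps with the given libraries, and let $K$ be the field generated over $\mathbb Q$ by the coefficients of the generic map $f$. If a constructible subset of $V$ defined over $\mathbb Q$ is Zariski dense, or contains one generic map, then it contains a nonempty Zariski open set and every generic map.

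A map $\phi$ of degree at most $d$ is *regular* if its degree-$d$ part $\phi_{\rm top}$ vanishes only at $0$. Such a map is finite of degree $d^n$ and extends to an endomorphism of $\mathbb P^n$. Its iterate $\phi^p$ has $d^{np}$ fixed points in $\mathbb C^n$, counted with multiplicity. Generic maps are regular.

Write $J_\phi=\det D\phi$. A point $x$ of period $p$ is *simple* if $1$ is not an eigenvalue of $D\phi^p(x)$. Put $\delta(x)=\det D\phi^p(x)$, and let $q_c(z)=z^d+c$.

Besides standard algebraic geometry, we use four facts.

**(F1)** (Bousch, Lau–Schleicher; see [14].) The curve of pairs $(c,z)$ with $z$ a simple point of period $p$ for $q_c$ is irreducible.

**(F2)** ([15, Theorem 5.1].) If an endomorphism of projective space of degree at least two maps an irreducible subvariety onto itself, then periodic points are Zariski dense in that subvariety.

**(F3)** (Bézout inequalities; see [17].) Let $\deg$ denote the sum of the degrees of the components of an affine variety. Then $\deg(X\cap Y)\le\deg X\deg Y$, and linear projections do not increase degree. Intersecting $X$ with any number of hypersurfaces of degree at most $D$ gives degree at most $D^{\dim X}\deg X$. In particular, for regular $\phi$, a proper subvariety of degree $B$ contains at most $Bd^{(n-1)p}$ fixed points of $\phi^p$.

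**(F4)** (Gleason.) The polynomial $c\mapsto q_c^p(0)$ has $d^{p-1}$ simple roots. Indeed, it is monic over $\mathbb Z$, and its derivative is $1$ modulo any prime dividing $d$. Hence $0$ has period $p$ for at least $d^{p-1}-d^{p/2}$ values of $c$.

### S1.2 Properties of Generic Transitions

**Lemma S1 (Periodic Points).**

(a) Every periodic point of $f$ is simple and has $\delta\neq0$. Hence $f$ has $N_p=(1-o(1))d^{np}$ points of period $p$.

(b) The points of period $p$ are all Galois conjugate over $K$.

(c) For large $p$, distinct cycles of period $p$ have distinct values of $\delta$.

*Proof.* Fix $p$. Consider the cyclic system $\zeta_{t+1}=\zeta_t^d+Ru_t$, $t\in\mathbb Z/p$, with $u$ in a compact subset of $(\mathbb C^*)^p$. Substituting $\zeta=R^{1/d}\xi$ gives
$$\xi_t^d+u_t=R^{1/d-1}\xi_{t+1}.$$
For large $R$ there are $d^p$ solutions, one near each choice of $d$-th roots of the $-u_t$. Each satisfies $|\prod_t d\zeta_t^{d-1}|>1$.

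Take $f^\circ=(z_i^d+R_0)_i$ with $R_0$ large. The fixed points of its $p$-th iterate are repelling, which proves (a). They are labeled by $n$-tuples of words $w_i\in(\mathbb Z/d)^{\mathbb Z/p}$, and $f^\circ$ acts by the shift $\sigma$.

Let $X$ be the smooth variety of pairs $(\phi,x)$, where $\phi\in V$ is regular and $x$ is a simple point of period $p$. Every component of $X$ contains a point above $f^\circ$. We use two kinds of paths in $X$.

*Move 1.* Vary only the constant term of component $i$. By (F1), this can replace $w_i$ by any word of the same period. The induced permutation of words commutes with $\sigma$.

*Move 2.* Let $j\to i$, and let $y_t$ be the orbit of the $j$-th coordinate, with period $p_j$. The numbers $y_t^d=y_{t+1}-R_0$ are distinct for distinct $t$ modulo $p_j$. So there is a loop $(\alpha,\beta)$, based at $(1,0)$, along which these $p_j$ functions $\alpha+\beta y_t^d$ avoid zero and have any prescribed winding numbers. Raise the $i$-th constant to a sufficiently large $R$, follow the loop with $i$-th component $z_i^d+R(\alpha+\beta z_j^d)$, and lower the constant again. The point stays simple, because its return derivative is triangular with expanding diagonal. This adds to $w_i$ any prescribed word whose period divides $p_j$.

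(b) In a component of $X$, choose a point above $f^\circ$ maximizing $\prod_i p_i$, where $p_i$ is the period of $w_i$. Suppose $j\to i$ and $p_j\nmid p_i$. Then some prime power $\ell^a$ divides $p_j$ but not $p_i$. Add to $w_i$ a word of period $\ell^a$, and put $m=\operatorname{lcm}(p_i,\ell^a)$. For each prime $\ell'\mid m$, the shift by $m/\ell'$ fixes exactly one of the two summands. The sum therefore has period $m>p_i$, a contradiction.

By strong connectivity, all $p_i$ are equal, and hence equal to $p$. Move 1 connects all such points. Thus $X$ is irreducible, which gives (b).

(c) Suppose $\delta(x)=\delta(x')$. Since $f$ is generic, this identity persists under analytic continuation. Continue to $f^\circ$ so that every word $w_i$ of $x$ has period $p$.

We claim that the words of $x'$ then have the form $w_i'=\sigma^{s_i}w_i$. On the family $(q_{c_i})_i$, the identity reads $\prod_i\lambda_i(c_i)=\prod_i\lambda_i'(c_i)$, where $\lambda_i,\lambda_i'$ are the derivatives of $q_{c_i}^p$ at $x_i,x_i'$. So each ratio $\lambda_i'/\lambda_i$ is constant. By (F1) and (F4), continue $x_i$ to a cycle of period $p$ through $0$. Then $\lambda_i'\to0$, so $x_i'$ tends to that same cycle. Its points are simple, which proves the claim.

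Suppose $j\to i$ and $s=s_i-s_j\not\equiv0\pmod p$. Let $e_a$ be the word with a single $1$ at position $a$. Choose $a\notin\{0,s,-s,p/2\}$. By Move 1, arrange $w_i=e_0+e_a$, and then add $-e_a$ by Move 2. The $i$-th word of $x$ becomes $e_0$. That of $x'$ becomes
$$\sigma^{s_i}(e_0+e_a)-\sigma^{s_j}e_a,$$
which has three nonzero letters. This contradicts the claim. All $s_i$ are therefore equal, and $x'$ lies on the cycle of $x$. ∎

**Lemma S2 (No Periodic Subvarieties).** No irreducible $W\subset\mathbb C^n$ with $0<\dim W<n$ satisfies $f^r(W)=W$ for any $r\ge1$.

*Proof.* Such a $W$ is defined over a finite extension, say of degree $\kappa$, of a purely transcendental extension of $K$. By (F2), it contains points of arbitrarily large period $p$. By Lemma S1(b), it then contains at least $N_p/\kappa$ points of that period. This contradicts (F3). ∎

**Lemma S3 (No Totally Invariant Cones).** If $r\ge1$ and an algebraic cone $I\subsetneq\mathbb C^n$ satisfies $(f_{\rm top}^r)^{-1}(I)=I$, then $I=\{0\}$.

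*Proof.* Let $\psi$ be the map of $\mathbb P^{n-1}$ induced by $f_{\rm top}$, and suppose $I\ne\{0\}$. After replacing $r$ by a multiple, $\psi^r$ fixes every component of $\mathbb P(I)$. Let $Y$ be one of them. A general point of $Y$ has all its preimages in $Y$. There are $d^{r\dim Y}<d^{r(n-1)}$ of them, so one is critical. Thus $Y$ lies in the critical set of $\psi^r$. By (F2), $\psi$ has a periodic critical point.

Having a critical point fixed by a given iterate is a Zariski closed condition on regular maps. It therefore suffices to find one regular member of $V$ for which $\psi$ has no periodic critical point. Take
$$\phi_i(z)=z_i^d+\varepsilon\sum_{j\to i}B_{ij}z_j^d,$$
with $\varepsilon$ and the $B_{ij}$ algebraically independent. Its critical set is $\{\prod_i z_i=0\}$. Periodic points in $\mathbb P^{n-1}$ lift to nonzero periodic points of $\phi$, so we must show that the latter have no zero coordinate.

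Work in Puiseux series in $\varepsilon$. The map $\phi$ multiplies the least valuation of the coordinates by $d$, so this valuation is zero along a nonzero cycle. The set $S$ of unit coordinates is constant along the cycle, and their residues are roots of unity.

Let $\ell(i)$ be the graph distance from $S$ to $i$. Put $\omega_0=0$ and $\omega_\ell=1+d\omega_{\ell-1}$. Let $\mu_i$ be the least valuation of coordinate $i$ along the cycle. For $i\notin S$ we have $\mu_i>0$, and hence $\mu_i\ge1+d\min_{j\to i}\mu_j$. By induction, $\mu_i\ge\omega_{\ell(i)}$.

Let $\gamma_{i,t}$ be the coefficient of $\varepsilon^{\omega_{\ell(i)}}$ in coordinate $i$ at time $t$. For $i\notin S$,
$$\gamma_{i,t+1}=\sum_{j\to i,\ \ell(j)=\ell(i)-1}B_{ij}\gamma_{j,t}^d.$$
Inductively, the $\gamma_{j,t}$ in this sum are nonzero and depend only on rows of $B$ at distance below $\ell(i)$. So the sum is nonzero. ∎

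**Lemma S4 (No Symmetries).** An invertible affine map commuting with some $f^r$, $r\ge1$, is the identity.

*Proof.* Otherwise, maps with such a symmetry are dense in $V$. Let them converge to $f^\circ=(q_{c_i})_i$, with the $c_i$ algebraically independent. The fixed points of $(f^\circ)^r$ are simple and affinely span $\mathbb C^n$. Along a subsequence, the symmetries induce the same nontrivial permutation of their continuations. The symmetries therefore converge to an invertible affine $A\neq\mathrm{id}$ commuting with $(f^\circ)^r$.

This $A$ permutes the critical hyperplanes, so each component has the form $A_i(z)=\alpha z_j+\beta$. Thus
$$q_{c_i}^r(\alpha z+\beta)=\alpha q_{c_j}^r(z)+\beta.$$
The two leading coefficients show that $\alpha$ is a root of unity and $\beta=0$. Then $q_{c_i}^r(0)=\alpha q_{c_j}^r(0)$ forces $i=j$ and $\alpha=1$, a contradiction. ∎

**Lemma S5 (Factors of Iterates).** If $f^k=H'\circ H$ for rational self-maps of $\mathbb C^n$, then $H=A\circ f^j$ with $A$ birational and $j\ge0$.

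*Proof.* For $z,z'$ in a general fiber of $f^k$, define the *merging time* $\tau(z,z')=\min\{t:f^t(z)=f^t(z')\}$. We will show that the monodromy orbits on ordered pairs are exactly the level sets of $\tau$.

This suffices. The relation $H(z)=H(z')$ is then a union of level sets. Since $\tau$ is an ultrametric, an equivalence relation containing one level contains all lower levels. So the relation is $\tau\le j$ for some $j$, and $\mathbb C(H)=\mathbb C(f^j)$.

*One variable* (compare [18]). For a generic polynomial $q$ of degree $d$, the numbers $q^s(c)$, with $q'(c)=0$ and $1\le s\le k$, are distinct. This can be checked by letting the constant term tend to infinity. The monodromy of $q$ is transitive and generated by transpositions, so it is $S_d$. A loop around $q^k(c)$ transposes two sibling leaves in the preimage tree of $q^k$. By conjugation and induction, the monodromy of $q^k$ is the full automorphism group of the tree.

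*Specialization.* Let $f^\circ=(q_1(z_1),\dots,q_n(z_n))$, where the $q_i$ now have algebraically independent coefficients. Fix a target point whose coordinates are algebraically independent over these coefficients. For $\phi$ in a small ball around $f^\circ$ in $V$, identify the fibers of $\phi^k$ over this target by continuity.

Let $\mathcal P(\phi)$ be the partition of pairs into monodromy orbits. Its parts correspond to the components of $\{\phi^k(z)=\phi^k(z')\}$. Each loop persists under perturbation, so nearby maps have equal or coarser partitions. The number of parts is constant on a Zariski open set, whose intersection with the ball is connected and dense. There the partition is a constant $\mathcal P$, at least as coarse as every $\mathcal P(\phi)$ in the ball.

The parts of $\mathcal P(f^\circ)$ are labeled by the coordinate merging times $(\tau_1,\dots,\tau_n)$, and $\tau=\max_i\tau_i$. By strong connectivity, it remains to prove the following: if $j\to i$ and $\tau_i<\tau_j=t$, then raising $\tau_i$ to $t$ stays in the same part of $\mathcal P$.

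*One edge.* Add $\varepsilon z_j^d$ to component $i$, and write $q=q_i$. Fix all other coordinates of the pair, and let $y_m,y_m'$ be the two orbits in coordinate $j$. Let $P$ be the composition of the maps $u\mapsto q(u)+\varepsilon y_m^d$ for $m=0,\dots,t-1$. Define $\tilde P$ likewise using $y_m'$.

The curve $P(u)=\tilde P(u')$ contains the continuations of all pairs with these fixed coordinates and $\tau_i\le t$. It is irreducible if $P$ and $\tilde P$ have no common finite critical value, since their joint monodromy is then a direct product.

At $\varepsilon=0$, both have the distinct critical values $q^s(c)$, $1\le s\le t$. The $\varepsilon$-derivatives of corresponding critical values differ by
$$\sum_{m=0}^{s-1}(q^m)'\big(q^{s-m}(c)\big)\,\big(y_{t-1-m}^d-(y'_{t-1-m})^d\big).$$
The last factor is nonzero for $m=0$. Otherwise $q_j$ would be invariant under a nontrivial rotation, although its linear coefficient is nonzero. The first factors have strictly increasing degrees in the constant term of $q$. So the sum is nonzero, and the curve is irreducible for small $\varepsilon\ne0$. ∎

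### S1.3 Invariant Correspondences

**Proposition S1.** Let $\hat f$ be regular. Let $Z\subset\mathbb C^n\times\mathbb C^n$ be irreducible of dimension $n$, dominate both factors, and satisfy $(f^r\times\hat f^r)(Z)=Z$ for some $r\ge1$. Then $\hat f=AfA^{-1}$ for an invertible affine $A$, and $\hat f^s(\hat z)=Af^j(z)$ on $Z$ for some $s,j\ge0$.

*Proof.* Call a dominant rational map $H$ an *intertwiner* if $Hf^s=\hat f^sH$ for some $s\ge1$. The first three steps also apply with $\hat f=f$.

*Step 1: for every large multiple $s$ of $r$, there is an intertwiner $H$ with $\hat f^s(\hat z)=H(z)$ on $Z$.*

Let $E=\mathbb C(Z)$, a finite extension of $E_0=\mathbb C(z)$. Let $\rho:E\to E$ be pullback by $f^r\times\hat f^r$. The fields $E_0\,\rho^k(E)$ decrease, so they stabilize at a field $E_\infty$ with $E_\infty=E_0\,\rho(E_\infty)$.

Let $X\to\mathbb C^n$ be the normalization in $E_\infty$, with branch locus $B$. The last identity says that $X$ normalizes a component of its own pullback under $f^r$. Hence $f^r(B)\subset B$. By purity, $B$ is empty or a hypersurface. In the second case it has a periodic component, contrary to Lemma S2.

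Since $\mathbb C^n$ is simply connected, $E_\infty=E_0$. So $\rho^k(\hat z)=H(z)$ for a rational $H$ when $k$ is large. Applying $\rho$ gives $Hf^r=\hat f^rH$.

*Step 2: every intertwiner is a finite polynomial map, and a birational intertwiner is affine.*

If $H$ has a pole along a hypersurface, so does $\hat f^sH=Hf^s$, because $\hat f$ is regular. Thus $f^s$ maps the polar hypersurfaces of $H$ to polar hypersurfaces. By Lemma S2 there are none.

Let $e=\deg H$, and let $H_e$ be the degree-$e$ part of $H$. Then $H_ef_{\rm top}^s=\hat f_{\rm top}^sH_e$, so the cone $\{H_e=0\}$ is totally invariant. By Lemma S3 it is $\{0\}$. Hence $H$ is finite of degree $e^n$, and birationality forces $e=1$.

*Step 3: every intertwiner is $Af^j$ with $A$ affine. If $\hat f=f$, then $A=\mathrm{id}$.*

First suppose that an iterate of $f$ factors through $H$. Lemma S5 gives $H=Af^j$ with $A$ birational. Canceling $f^j$ shows that $A$ is an intertwiner. Step 2 and Lemma S4 finish this case.

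In general, $f^s\times f^s$ acts on the finitely many components of $\{H(z)=H(z')\}$. Each has dimension $n$ and dominates both factors. Let $Y$ be a periodic component. Replace $s$ by a large multiple of its period, and apply Step 1 to both projections. We get $H_1,H_2$ commuting with $f^s$ such that
$$f^s(z')=H_1(z),\qquad f^s(z)=H_2(z')\qquad\text{on }Y.$$
Then $H_2H_1=f^{2s}$, so $H_1=f^j$ by the first case. Consequently $Y=(f^s\times f^s)(Y)$ consists of the pairs $(f^s(z),f^j(z))$. This gives $Hf^s=Hf^j$, so $j=s$ by degrees. Thus $Y$ is the diagonal.

Every component is therefore eventually mapped to the diagonal. Some iterate of $f$ is then constant on the fibers of $H$, and the first case applies.

*Step 4.* Steps 1 and 3 give $\hat f^s(\hat z)=Af^j(z)$ on $Z$, with $Af^r=\hat f^rA$. The map $A^{-1}\hat fA$ commutes with $f^r$, so it is an iterate of $f$ by Step 3. Its degree is $d$, so it equals $f$. ∎

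### S1.4 Proof for Theorem 2

Write $f=f_*+\theta(1,\dots,1)$ with $\theta=f_1(0)$. Let $\mathbb F$ be generated over $K$ by the coefficients of $\hat f$. Let $k$ be generated over $\mathbb Q$ by the coefficients of $f_*$ and a transcendence basis of $\mathbb F/K$. Then $\theta$ is transcendental over $k$, the extension $k(\theta)/K$ is purely transcendental, and $\kappa=[\mathbb F:k(\theta)]$ is finite.

Constants below depend only on $f$ and $\hat f$, and $p$ is large. Write $x^{(t)}$ and $\hat x^{(t)}$, $t\in\mathbb Z/p$, for the two cycles, and $\delta$ for their common determinant. The point $\hat x$ is simple, hence algebraic over $\mathbb F$. By Lemma S1,
$$[\mathbb F(x):\mathbb F]\ge \frac{N_p}{\kappa},\qquad \frac{N_p}{\kappa p}\le[\mathbb F(\delta):\mathbb F]\le \frac{N_p}{p}.\tag{3}$$

**Step 1: $\hat f$ is regular.** By (3), the conjugates of $\hat x$ meet at least $N_p/(\kappa p)$ cycles. So $\hat f^p$ has at least $N_p/\kappa$ simple fixed points. Also, $\hat f$ is dominant because $\delta\ne0$.

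Suppose $\hat f$ is not regular. The equations of a general fiber then have a solution at infinity, so the fiber has $e\le d^n-1$ points by Bézout. The graph of $\hat f^p$ in $\mathbb P^n\times\mathbb P^n$ has multidegrees at most $1,d^p,\dots,d^{(n-1)p},e^p$. Simple fixed points persist when the diagonal is moved by a small general projective transformation. Their number is therefore at most
$$e^p+\sum_{i<n}d^{ip}=o(N_p),$$
a contradiction.

**Step 2: a short Galois rotation.** By Lemma S1(c), the stabilizer of $\delta$ in $\operatorname{Gal}(\overline{\mathbb F}/\mathbb F)$ rotates the cycle of $x$. By (3), it does so through at least $p/\kappa$ rotations. The cycle of $\hat x$ has at most $d^{np}/p$ conjugates, so its stabilizer has index at most $2\kappa$ in that of $\delta$.

The pairs $(a,b)\in(\mathbb Z/p)^2$ for which $(x^{(a)},\hat x^{(b)})$ is conjugate to $(x,\hat x)$ thus form a group of order at least $p/(2\kappa^2)$. By the pigeonhole principle, there are integers $(a,b)\ne(0,0)$ such that
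$$|a|,|b|=O(\sqrt p),\qquad (x^{(a)},\hat x^{(b)})\text{ is conjugate to }(x,\hat x)\text{ over }\mathbb F.\tag{4}$$
This remains true if $\hat x$ is replaced by another point of its cycle.

**Step 3: the Jacobians share many zeros.** We use valuations $v$ of finite extensions $L/k(\theta)$ that extend the order functions of $k(\theta)$. In sums over $v$, a valuation above the place $\mathfrak p$ has weight
$$\deg(\mathfrak p)\,[L_v:k(\theta)_{\mathfrak p}]\,/\,[L:k(\theta)].$$
These sums do not depend on $L$, and $\sum_v v(\alpha)=0$ for $\alpha\ne0$.

Both Jacobians have degree $\nu=n(d-1)$. For the divisions in Step 4, choose rational linear coordinates in which they contain $z_1^\nu$ and $\hat z_1^\nu$, respectively. Fix a finite set $T$ of places, including infinity, outside which these two coefficients are units, $f$ and $\hat f$ are integral, and the resultants of their top forms are units. Call $v$ *bad* if it lies above $T$, and *good* otherwise.

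A regular map sends every sufficiently large point to a larger one. Periodic points of both maps are therefore integral at good $v$, and have coordinates of valuation at least $-C$ at bad $v$.

We claim that
$$\sum_{v\text{ good}}v(J_f(x))\ge\tfrac12.\tag{5}$$
The norm of $J_f(x)$ from $k(\theta)(x)$ to $k(\theta)$ is $\Delta_p(f)$, the product of $J_f$ over all points of period $p$. As a rational function on $V$,
$$\Delta_p=\prod_{e\mid p}\tilde\Delta_e^{\,\mu(p/e)},\qquad \tilde\Delta_e(\phi)=\prod_{\phi^e(z)=z}J_\phi(z),$$
where $\mu$ is the Möbius function. The function $\Delta_p$ is locally bounded on the regular locus. So it is a polynomial $P_p$ over $\mathbb Q$ divided by a power of the resultant, and the resultant does not involve $\theta$.

On the line $\phi_\theta=(z_i^d+\theta)_i$, we have
$$\tilde\Delta_e(\phi_\theta)=\text{const}\cdot q_\theta^e(0)^{\,\nu d^{(n-1)e}}.$$
By (F4), the nonzero polynomial $P_p(\phi_\theta)$ has at least $d^{p-1}-d^{p/2}$ roots of multiplicity $\nu d^{(n-1)p}$.

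By Gauss's lemma, the irreducible factors of $P_p$ that involve $\theta$ define distinct places of $k(\theta)$. Those in $T$ come from a finite list independent of $p$. No factor vanishes identically on the line, so those in $T$ account for only $O(1)$ distinct roots. The product of the remaining factors has $\theta$-degree at least
$$\big(d^{p-1}-d^{p/2}-O(1)\big)\,\nu d^{(n-1)p}\ge N_p/2.$$
Dividing by $N_p$ proves (5).

Now $\prod_tJ_f(x^{(t)})=\prod_tJ_{\hat f}(\hat x^{(t)})$, and every factor is integral at good $v$. Hence, at good $v$,
$$v(J_f(x))\le\sum_t\min\{v(J_f(x)),\,v(J_{\hat f}(\hat x^{(t)}))\}.$$
After replacing $\hat x$ by a suitable point of its cycle, we obtain
$$\sum_{v\text{ good}}\min\{v(J_f(x)),\,v(J_{\hat f}(\hat x))\}\ge\frac1{2p}.\tag{6}$$

**Step 4: an algebraic relation of degree $O(p^5)$.** Choose monomials $b_1,\dots,b_{d^n}$ forming a basis of $\mathbb F(z)$ over $\mathbb F(f(z))$. Choose $\hat b_1,\dots,\hat b_{d^n}$ likewise for $\hat f$. Let $m$ be least with $D=d^m\ge p^5$, and put $s=p^2$. By the tower law, the $D^{2n}$ polynomials
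$$\prod_{t<m}b_{\alpha_t}(f^t(z))\,\hat b_{\beta_t}(\hat f^t(\hat z))\tag{7}$$
are linearly independent over $\mathbb F$. They have degree $O(D)$. Their coefficients are integral at good $v$ and have valuation at least $-CD$ at bad $v$.

Divide each of them by $J_f(z)^s$ with respect to $z_1$, and then by $J_{\hat f}(\hat z)^s$ with respect to $\hat z_1$. The remainders have total degree $O(D)$, and degree below $\nu s$ in each of $z_1$ and $\hat z_1$. They therefore involve $O(s^2D^{2n-2})$ monomials. Quotients and remainders are integral at good $v$.

At a bad $v$, use the Gauss norm with a large fixed radius in $z_1,\hat z_1$ and radius one in the other variables. The terms $z_1^\nu$ and $\hat z_1^\nu$ dominate their Jacobians, so taking remainders does not increase this norm. The coefficients of the remainders thus also have valuation at least $-CD$, after enlarging $C$.

The elements of $\mathbb F$ satisfying these valuation bounds form a $k$-space of dimension $O(D)$. Requiring a $k$-linear combination of (7) to have zero remainder therefore imposes
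$$O(s^2D^{2n-1})<D^{2n}$$
linear conditions over $k$. We obtain a nonzero combination
$$Q=UJ_f^s+\hat UJ_{\hat f}^s,$$
where $U$ and $\hat U$ are integral at good $v$.

At $(x,\hat x)$, each polynomial (7) is a product of $O(m)$ coordinates of periodic points. So $v(Q(x,\hat x))\ge-Cm$ at bad $v$. If $Q(x,\hat x)\ne0$, then (6) gives
$$0=\sum_v v(Q(x,\hat x))\ge\frac{s}{2p}-O(m)=\frac p2-O(\log p)>0.$$
Hence $Q(x,\hat x)=0$.

**Step 5: an invariant correspondence.** Write $a=a^+-a^-$ and $b=b^+-b^-$ in positive and negative parts, and put $\Phi_\pm=f^{a^\pm}\times\hat f^{b^\pm}$. Let $Y$ be the Galois orbit of $(x,\hat x)$ over $\mathbb F$. By (4), $\Phi_+(Y)=\Phi_-(Y)$.

By (F3), there is $M=e^{O(\sqrt p)}$ such that $\deg Q\le M$ and the operation $Z\mapsto\Phi_-^{-1}\Phi_+(Z)$ multiplies degrees by at most $M$. Set
$$B_{2n-1}=M,\qquad B_{\ell-1}=MB_\ell^2.$$
Among $\mathbb F$-irreducible proper subvarieties $Z\supset Y$ with $\deg Z\le B_{\dim Z}$, choose one of least dimension $\ell$. A component of $\{Q=0\}$ shows that one exists.

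We must have $Z\subset\Phi_-^{-1}\Phi_+(Z)$. Otherwise, a component of the intersection containing $Y$ would contradict minimality. Since both maps are finite,
$$\Phi_+(Z)=\Phi_-(Z)=:W.$$

We have $\deg Z=e^{O(\sqrt p)}$. By (3), each projection of $Y$ contains at least $N_p/(\kappa p)$ points of period $p$. By (F3), $Z$ dominates both factors. In particular, $n\le\ell<2n$.

Take closures in $\mathbb P^n\times\mathbb P^n$, with hyperplane classes $\eta,\hat\eta$. Put $\deg_iZ=(\eta^i\hat\eta^{\ell-i}\cdot Z)$, and let $e_\pm$ be the degree of $\Phi_\pm:Z\to W$. The projection formula gives
$$e_\pm\deg_iW=d^{\,a^\pm i+b^\pm(\ell-i)}\deg_iZ.$$
By dominance, $\deg_iZ>0$ for both $i=n$ and $i=\ell-n$. Comparing the two resulting values of $e_+/e_-$ gives $(a-b)(2n-\ell)=0$. Thus $a=b\neq0$, and $Z$ is invariant under an iterate of $f\times\hat f$.

Let $Z_1$ be a geometric component of $Z$ through $(x,\hat x)$. It is periodic, and it dominates both factors because all components are Galois conjugate. Suppose $\ell>n$. By (F2), there is a periodic point of $\hat f$ over which the fiber of $Z_1$ has pure dimension $\ell-n$. An iterate of $f$ maps this fiber into itself, so one of its components is periodic. This contradicts Lemma S2.

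Hence $\ell=n$. Proposition S1 gives $\hat f=AfA^{-1}$ and shows that $A$ maps the cycle of $x$ to that of $\hat x$. Lemma S4 gives uniqueness. ∎

### S1.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Two differentiable maps that agree on $\mathcal S$ have equal derivatives at covered points. Let $x$ lie on a covered cycle of period $p$. By injectivity and (2), $h(x)$ has period $p$ under $\hat f$. By the chain rule,
$$Dh(x)\,Df^p(x)=D\hat f^p(h(x))\,Dh(x).$$
There are finitely many cycles of each period, so Theorem 2 applies to all but finitely many covered cycles. The map $A$ is unique, so it is the same for all of them. It also equals its complex conjugate, and is therefore real. ∎

*Proof of Corollary 1.* The Hessians of the $f_i$ are diagonal. At $(1,\dots,1)$ they span all diagonal matrices, since this holds for $(z_i^d)_i$ and $f$ is generic. Let $L$ be the linear part of $A$. The Hessians of the $\hat f_i$ then span the matrices $L^{-\top}DL^{-1}$ with $D$ diagonal. All these matrices are diagonal because $\hat f$ is additive. Taking $D$ of rank one shows that each row of $L^{-1}$ has exactly one nonzero entry. ∎

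### S1.6 Proof of Theorem 3

Periodic sequences are dense in $\Sigma$, so $\Lambda$ contains infinitely many cycles and Theorem 1 applies. The map $u=A^{-1}\circ h$ is continuous and injective, and commutes with $f$ on $\Lambda$. It preserves all but finitely many cycles in $\Lambda$, acting on each preserved cycle as a power of $f$.

Fix a periodic sequence $P\in\Sigma$ whose image cycle $O$ is preserved. Call $w\in\Sigma$ an *excursion* if both its tails agree with shifts of $P$ and some $\pi(\sigma^tw)$ lies outside $O$. Excursions are dense, by irreducibility. We claim that any two excursions $w,w'$ satisfy
$$u(\pi(\sigma^tw))=\pi(\sigma^{t+j}w)\quad\text{for all }t\in\mathbb Z\tag{8}$$
with a common integer $j$.

Shift them so that $\pi(w),\pi(w')\notin O$. Glue their tails to form periodic sequences $w^m$ of length $3m+O(1)$, carrying $w$ around position $0$ and $w'$ around a position $\ell_m=m+O(1)$. Their image cycles approach both $O$ and $\pi(w)$, so no single cycle occurs infinitely often. For large $m$, $u$ therefore acts on the image cycle as a shift $j_m$.

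By injectivity, $u(\pi(w))$ and $u(\pi(w'))$ lie outside $O$. Positions far from both $0$ and $\ell_m$ have images close to $O$. Consequently, both $j_m$ and $\ell_m+j_m$ stay within bounded cyclic distance of $\{0,\ell_m\}$. Since $2\ell_m$ is far from this set, $j_m$ stays within bounded distance of $0$. Pass to a subsequence on which $j_m=j$ and take limits. This proves the claim.

For a given excursion, $j$ is unique. Two different values would make $t\mapsto\pi(\sigma^tw)$ periodic, and hence contained in $O$. So one $j$ serves all excursions. By density, $u\circ\pi=\pi\circ\sigma^j$ on $\Sigma$.

If $j\ge0$, then $u=f^j$ on $\Lambda$. If $j<0$, then $u\circ f^{|j|}=\mathrm{id}$ on $\Lambda$. This proves the first assertion. In either case, $j\ne0$ makes $f$ injective on $\Lambda$. A lossy transition therefore has $j=0$, and $h=A$ on $\Lambda$. ∎

## S2 Extended Related Work

**Multiplier rigidity.** In one variable, a generic rational map is determined by its full multiplier spectrum [12], and a generic polynomial by its multipliers of periods one and two [13]. In several variables, [10] proves generic finiteness and [11] proves algebraic independence of multipliers. The uniqueness results use all complex cycles of the relevant periods. Observed data reveal only the real cycles in one region, and sparse maps are not generic in the full space of polynomials. Theorem 2 allows both restrictions.

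**Techniques.** Lemma S1(b) for the full library is due to Gorbovickis and Taflin [11], who also obtain monodromy from skew products. Lemma S2 follows Fakhruddin's treatment of generic endomorphisms [16]. Reducing invariant correspondences to semiconjugacies has a one-variable precedent in Inou [19]. The auxiliary polynomial belongs to the line of greatest-common-divisor bounds begun in [20], and bases built from iterates appear in Looper [21]. The proof of Theorem 3 adapts the principle of Boyle and Krieger [22] that a shift automorphism preserving periodic orbits is a power of the shift. Song et al. [23] use a different notion of lossy transition, based on flat regions, to argue that changing coordinates cannot lower the complexity of a stochastic latent model.

## S3 Limitations

The results concern exact fits in discrete time with the correct latent dimension. They give no sample complexity or stability bound, and $p_0$ depends on $\hat f$. They do not cover continuous-time flows or inadmissible libraries, such as that of the Hénon map. The transition is identified everywhere, but the encoder is identified pointwise only on chaotic sets, which may have measure zero.
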